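# When Horospherical Depth Determines the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when horospherical depth determines a probability measure on a symmetric Hadamard manifold. Suppose that the space is Euclidean or has rank one. We prove that a distribution with smooth nondegenerate Busemann projections, light tails, and no corners on its outer depth contours is determined by its depth among all Borel probability measures. No symmetry of the distribution is needed, and the inner contours may have corners. The theorem covers every density that is smooth and positive on a closed ball and zero elsewhere, and it implies that a generic density is determined. In the Euclidean case these are statements about Tukey depth. The restrictions on the tails in rank one, and on the geometry, cannot be removed. In rank one, light tails means that all exponential moments are finite, and no density bounded below by a decaying exponential is determined. On every other symmetric Hadamard manifold, including the positive-definite matrices, there are two distinct smooth positive densities that have the same depth and equal a heat kernel outside a compact set.

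## 1. Introduction

### 1.1. The Euclidean question

Tukey's depth [17] assigns to $z\in\mathbb R^d$ the least probability of a closed halfspace containing $z$. It is often used in place of a distribution function, for instance to compare two samples by plotting their depths against each other [10]. This use raises a basic question: can different distributions have the same depth?

Finitely supported measures can be recovered from their depth [16, 8]. So can distributions all of whose depth contours are smooth, by a theorem of Kong and Zuo [7]. Nagy, Schütt and Werner [14] relate that condition to floating bodies and survey the problem. The condition is restrictive, because asymmetry produces corners near the median. Nagy [13] showed with heavy-tailed examples that the depth does not determine every distribution.

The difficulty is that the depth records only the halfspaces that attain the minimum somewhere. At a corner of a contour, a whole range of halfspaces may go unrecorded, and the Cramér–Wold theorem no longer applies.

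### 1.2. The manifold question and related work

Jiang, Chang and Mostajeran [6] extended Tukey's depth to a Hadamard manifold $X$ by using Busemann functions $B_\xi$ in place of linear functionals:
$$
D(z;\mathbb P)=\inf_{\xi\in\partial X}\mathbb P(H^+_{\xi,z}),\qquad H^+_{\xi,z}=\{x:B_\xi(x)\ge B_\xi(z)\}.
$$
They proved convexity of the depth regions, a centerpoint theorem, robustness and consistency. Other halfspace depths on metric spaces are studied in [2, 11].

We say that $\mathbb P$ is *determined by its depth* if no other Borel probability measure on $X$ has the same depth function. This property is not treated in [6]. We study it on symmetric spaces, which include both main examples of that paper: hyperbolic space $\mathbb H^d$ and the positive-definite matrices $\mathbb S_p^+$.

### 1.3. Horospheres seen by the depth

Suppose that $\mathbb P$ and $\mathbb Q$ have the same depth, and let $x_0$ be a point of least depth in the support of $\mathbb P-\mathbb Q$. A support theorem from integral geometry gives a contradiction if we can sweep across $x_0$, from outside, with an open family of recorded horospheres.

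The point $x_0$ may be a corner, or a limit of corners. We therefore inscribe a ball of small radius $r$ in the depth region near $x_0$. We show that every horosphere within a fixed multiple of $r$ of the one touching this ball is recorded, and that the touching horosphere misses $x_0$ by only $o(r)$. This difference in scale lets the sweep pass the corner.

### 1.4. Main contributions and scope

Call $X$ *isotropic* if it is Euclidean or is a symmetric space of noncompact type and rank one. There are three main results.

First, on an isotropic space, a distribution with regular projections, light tails and cornerless outer contours is determined by its depth. Pointwise convergence of depths to its depth even implies weak convergence (Theorem 4.2). The hypotheses hold for a dense class of densities. On $\mathbb R^d$ and $\mathbb H^d$ they also hold for all heat-kernel location mixtures with compactly supported mixing measure.

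Second, negative curvature makes the tail condition essential. In rank one, every density bounded below by some $ce^{-a\,d(o,x)}$ shares its depth with another density (Theorem 5.1). This includes smooth radial densities, whose Euclidean counterparts are determined.

Third, the determination theorem fails on every symmetric Hadamard manifold that is not isotropic (Theorem 6.1). If there is no Euclidean factor, it fails for the heat kernel itself.

**Table 1.** Hypotheses and conclusions.

| Result | Geometry | Measure | Determined? |
|---|---|---|---|
| Thm. 4.2 | Isotropic | Assumptions 1–3 | Yes |
| Cor. 4.4 | Isotropic | Generic density in $L^1$ | Yes |
| Thm. 5.1 | Rank one | Density at least $ce^{-a\,d(o,x)}$ | No |
| Thm. 6.1 | Symmetric, not isotropic | A density with heat-kernel tails | No |

### 1.5. Organization

Section 2 collects the geometry and two support theorems. Section 3 studies the recorded horospheres. Section 4 states the determination theorem, and Sections 5 and 6 give the two obstructions. Section 7 discusses consequences and open problems. Complete proofs are in the appendices.

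## 2. Symmetric spaces, depth regions, and support theorems

### 2.1. Busemann functions

Throughout, $X=\mathbb R^k\times Y$ has dimension $d\ge2$, where $Y$ is a point or a symmetric space of noncompact type. Fix an origin $o$, normalize $B_\xi(o)=0$, and let $K$ be the stabilizer of $o$ in the identity component of the isometry group. In rank one we scale the metric so that the least sectional curvature is $-4$. Scaling does not affect the depth.

Each $B_\xi$ is smooth and convex, with $|\nabla B_\xi|=1$ and constant Laplacian. Let $p_\tau(x,\cdot)$ be the heat kernel of $\Delta$. The last two properties give
$$
B_\xi(y)-B_\xi(x)\sim N(\tau\Delta B_\xi,\,2\tau)\qquad\text{when }y\sim p_\tau(x,\cdot).\tag{1}
$$
We write $\Phi$ for the standard normal distribution function.

A smooth function is *rapidly decreasing* if it and all its covariant derivatives are $O(e^{-a\,d(o,x)})$ for every $a$. Heat kernels are rapidly decreasing, by the standard Gaussian bounds.

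If $X$ is isotropic, $K$ acts transitively on $\partial X$, which we identify with the unit sphere at $o$. The function $B_\xi(x)$ is then jointly smooth. Write $d_\xi$ for the differential in $\xi$.

**Lemma 2.1.** *If $X$ is isotropic, then $(\xi,z)\mapsto\big(B_\xi(z),(\xi,d_\xi B_\xi(z))\big)$ is a diffeomorphism from $\partial X\times X$ onto $\mathbb R\times T^*\partial X$.*

### 2.2. Quantiles and depth regions

Put $S(\xi,t)=\mathbb P(B_\xi\ge t)$ and $t_\xi(\alpha)=\sup\{t:S(\xi,t)\ge\alpha\}$. Let $D_*$ be the maximal depth. By [6, Theorems 3.2 and 5.6], for $0<\alpha<1$ the depth region
$$
\mathcal D^\alpha=\{z:D(z;\mathbb P)\ge\alpha\}=\bigcap_{\xi\in\partial X}\{B_\xi\le t_\xi(\alpha)\}
$$
is compact and convex. A *corner* of $\mathcal D^\alpha$ is a point of it that lies on the boundaries of two distinct horoballs containing it. A region with $C^1$ boundary has no corners.

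### 2.3. Two support theorems

A finite signed measure has *light tails* if its total variation has all polynomial moments, when $X$ is Euclidean, or all exponential moments, when $X$ has rank one.

**Proposition 2.2.** *Let $X$ be isotropic and let $\mu$ be a finite signed measure.*

1. *Suppose that $\mu$ has compact support and that $(B_\xi)_\#\mu$ vanishes on $(T,\infty)$ for all $\xi$ near $\xi_0$. Then $\mu$ vanishes on $\{B_{\xi_0}>T\}$.*
2. *Suppose that $\mu$ has light tails and that $(B_\xi)_\#\mu$ vanishes on $(T,\infty)$ for all $\xi$. Then $\mu$ has compact support.*

In $\mathbb R^d$ these are the theorems of Strichartz [15] and Helgason [4]. Related local and horospherical theorems appear in [1, 3, 9]. We claim no novelty for the proposition, and prove the form we need by the moment method of [4, 15].

## 3. Exposed horospheres

In Sections 3 and 4, $X$ is isotropic.

**Assumption 1.** The function $S$ is continuous on $\partial X\times\mathbb R$. On the open set $\{0<S<1\}$ it is $C^3$ and satisfies $\partial_tS<0$.

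Under this assumption $t_\xi(\alpha)$ is $C^3$ on $\partial X\times(0,1)$, and $\partial_\alpha t_\xi<0$. The depth is continuous, and $D_*<1$ by [6, Lemma 6.4].

For $t\in C^1(\partial X)$, Lemma 2.1 gives a unique point $z_t(\xi)$ at which $\eta\mapsto B_\eta(z)$ agrees with $t$ to first order at $\xi$. The first-order condition for a minimum shows that
$$
B_\eta(z)\le t(\eta)\text{ for all }\eta,\quad B_\xi(z)=t(\xi)\quad\Longrightarrow\quad z=z_t(\xi).\tag{2}
$$

**Definition 3.1.** A direction $\xi$ is *exposed for $t$* if $B_\eta(z_t(\xi))<t(\eta)$ for all $\eta\ne\xi$. A pair $(\xi,\alpha)$ is *exposed* if $\xi$ is exposed for $t=t_\cdot(\alpha)$. We call $z_t(\xi)$ its contact point. A probability measure $\mathbb Q$ is *compatible with $\mathbb P$* if every exposed pair satisfies
$$
\mathbb Q(B_\xi>t_\xi(\alpha))\le\alpha\le\mathbb Q(B_\xi\ge t_\xi(\alpha)).
$$

Suppose that $\mathbb Q$ is compatible and that $(\xi,\alpha)$ is exposed for all $\alpha$ in an open interval $I$. Monotonicity in the threshold then gives
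$$
\mathbb Q(B_\xi\ge t_\xi(\alpha))=\alpha,\qquad\alpha\in I.\tag{3}
$$

The next lemma shows that the depth records the exposed horospheres.

**Lemma 3.2.** *Let $\mathbb P$ satisfy Assumption 1.*

1. *For $0<\alpha<D_*$, the region $\mathcal D^\alpha$ has no corners if and only if $(\xi,\alpha)$ is exposed for every $\xi$.*
2. *Suppose that $D(\cdot;\mathbb Q_n)\to D(\cdot;\mathbb P)$ pointwise. For each exposed pair $(\xi,\alpha)$ with contact point $z$, there are $\eta_n\to\xi$ such that $\mathbb Q_n(H^+_{\eta_n,z})\to\alpha$. Every weak subsequential limit of $(\mathbb Q_n)$ is compatible with $\mathbb P$.*

The following two lemmas provide the two scales described in Section 1.3.

**Lemma 3.3 (Persistence).** *For every $L$ there is $c>0$ with the following property. Let $\|t\|_{C^3}\le L$. Suppose that a closed ball of radius $r\in(0,1]$ lies in every horoball $\{B_\eta\le t(\eta)\}$ and meets $\{B_\xi=t(\xi)\}$. If*
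$$
\|t'-t\|_{C^2}\le cr\qquad\text{and}\qquad d(\xi',\xi)\le cr,
$$
*then $\xi'$ is exposed for $t'$.*

**Lemma 3.4 (Balls near a boundary point).** *Let $t$ be continuous and put $\varrho(x)=\min_\eta(t(\eta)-B_\eta(x))$. Suppose that $\varrho(x_0)=0$ and that $\varrho$ is positive somewhere. For every $\varepsilon>0$ there are a direction $\xi$ and a ball as in Lemma 3.3, of radius $r\in(0,\varepsilon)$, such that*
$$
t(\xi)-B_\xi(x_0)\le\varepsilon r.
$$

## 4. Determination on isotropic spaces

### 4.1. Continuation from the outside

Our first theorem places no condition on any contour.

**Theorem 4.1.** *Let $X$ be isotropic and let $\mathbb P$ satisfy Assumption 1. Let $\mathbb Q$ have the same depth as $\mathbb P$, or more generally be compatible with $\mathbb P$. If $\mathbb P-\mathbb Q$ is supported in a compact subset of $\{D(\cdot;\mathbb P)>0\}$, then $\mathbb Q=\mathbb P$.*

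Two further assumptions allow the continuation to start.

**Assumption 2.** There is $\alpha_0\in(0,D_*)$ such that $\mathcal D^\alpha$ has no corners for $0<\alpha<\alpha_0$.

**Assumption 3.** $\mathbb P$ has light tails.

**Theorem 4.2 (Determination).** *Let $X$ be isotropic and let $\mathbb P$ satisfy Assumptions 1–3. If Borel probability measures $\mathbb Q_n$ satisfy $D(z;\mathbb Q_n)\to D(z;\mathbb P)$ for every $z$, then $\mathbb Q_n\Rightarrow\mathbb P$. In particular, $\mathbb P$ is determined by its depth.*

**Remark.** Assumption 2 is much weaker than smoothness of all contours. Suppose, under Assumption 1, that no region below level $D_*$ has a corner. Letting $\alpha\uparrow D_*$ shows that all the sets $H^+_{\xi,z}$ through the median have equal mass. In $\mathbb R^d$ this is halfspace symmetry. None of the following classes imposes such a condition.

### 4.2. Examples and generic determination

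**Proposition 4.3.** *Let $X$ be isotropic. Assumptions 1–3 hold in each of the following cases.*

1. *$\mathbb P$ has a density that is smooth and positive on a compact domain $\Omega$ with smooth boundary, and zero elsewhere. For each $\xi$, the function $B_\xi|_{\partial\Omega}$ has exactly two critical points, and its maximum is nondegenerate.*
2. *$\mathbb P$ has a positive rapidly decreasing density that is radial outside a compact set.*
3. *$X$ is $\mathbb R^d$ or $\mathbb H^d$, and $\mathbb P$ has density $\int p_\tau(a,\cdot)\,d\pi(a)$ for a compactly supported probability measure $\pi$.*

Case 1 includes every closed ball. In $\mathbb R^d$ it includes every smooth convex body with positive Gauss curvature. Case 2 includes the Riemannian Gaussian distributions.

**Corollary 4.4.** *On an isotropic space, the densities determined by their depth contain a dense $G_\delta$ subset of the probability densities in $L^1(X)$.*

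## 5. Exponential tails in negative curvature

In rank one, no single exponential moment can replace Assumption 3. The failure does not depend on the shape of the distribution.

**Theorem 5.1.** *Let $X$ have rank one. Suppose that $\mathbb P$ has a density bounded below by $ce^{-a\,d(o,x)}$ for some $a,c>0$. Then another absolutely continuous probability measure has the same depth as $\mathbb P$.*

Thus on $\mathbb H^d$ the Riemannian Gaussian distributions are determined, and the Riemannian Laplace distributions are not. By contrast, the density proportional to $\exp(-\sqrt{1+|x|^2})$ on $\mathbb R^d$ satisfies Assumptions 1–3.

The proof builds a function whose integral vanishes outside every horoball containing the median. The classical Euclidean examples of this kind, such as $\operatorname{Re}(x_1+ix_2)^{-k}$ in the plane, are singular at the center. In negative curvature the function can be bounded and can have any prescribed exponential decay.

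## 6. Higher rank and flat factors

**Theorem 6.1.** *Suppose that $X$ is not isotropic. There are distinct probability measures $\mathbb P$ and $\mathbb Q$ with the same depth whose densities are positive, rapidly decreasing, and equal to a heat kernel $p_\tau(o,\cdot)$ outside a compact set. Both satisfy Assumption 2. If $X$ has no Euclidean factor, $\mathbb P$ may be the heat kernel itself, for any $\tau>0$.*

In higher rank, $B_\xi$ is not differentiable in $\xi$ across the walls of Weyl chambers. The minimizing direction can therefore stay on a wall over an open set of points. The horospheres that are recorded then form too small a family to detect every perturbation.

**Corollary 6.2.** *For a symmetric Hadamard manifold $X$ of dimension at least two, the following are equivalent.*

1. *$X$ is Euclidean or has rank one.*
2. *Every positive rapidly decreasing density satisfying Assumption 2 is determined by its depth.*
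3. *Two positive rapidly decreasing densities that have the same depth and agree outside a compact set are equal.*

## 7. Discussion

### 7.1. Consequences for depth-based inference

Let $\mathbb Q_n$ be the empirical measure of a sample from $\mathbb Q$, and consider the goodness-of-fit statistic
$$
\sup_z|D(z;\mathbb Q_n)-D(z;\mathbb P)|.
$$
Sample depth is uniformly consistent, by [6, Theorems 8.3 and 8.4] and the classical Euclidean result. For $\mathbb P$ as in Theorem 4.2, the statistic therefore has a positive limit under every alternative $\mathbb Q\ne\mathbb P$. For the pairs in Theorems 5.1 and 6.1 it tends to zero. The latter theorem applies to $\mathbb S_p^+$ for every $p\ge2$.

### 7.2. Open problems

**Outer corners.** We do not know whether Assumption 2 can be removed from Theorem 4.2. By Theorem 4.1, a counterexample must differ from $\mathbb P$ at points of arbitrarily small depth.

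**Nonsymmetric manifolds.** Our proof uses smoothness in $\xi$ and Proposition 2.2. We obtain both from the isometry group.

**Rates.** Theorem 4.2 gives no modulus of continuity for the recovery of $\mathbb P$ from its depth.

## Appendix A. Useful lemmas

**Lemma A.1.** *There are $\xi_1,\dots,\xi_N\in\partial X$ such that $\max_iB_{\eta_i}(x)\ge d(o,x)/2$ for all $x$, whenever each $\eta_i$ is sufficiently close to $\xi_i$.*

*Proof.* Choose the vectors $\nabla B_{\xi_i}(o)$ to form a fine net of the unit sphere. Convexity gives $B_\eta(\exp_ov)\ge\langle\nabla B_\eta(o),v\rangle$. ∎

**Lemma A.2.** *Let $b$ be smooth with $|\nabla b|=1$ on $\{b>T\}$. Let $Z_j$ be finitely many Killing fields with positive integer weights $w_j$. Put $y_j=Z_jb$ and give $y_j$ weight $w_j$. Assume the following on $\{b>T\}$.*

- *The $y_j$ separate the points of each level set of $b$.*
- *Each $Z_jy_i$ is a polynomial in $y$ of weighted degree at most $w_i+w_j$, whose coefficients are smooth functions of $b$.*

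*Let $f$ be smooth, with $\int_{b=t}f\circ g=0$ for all $t>T$ and all isometries $g$ near the identity. Then $f=0$ on $\{b>T\}$ in either of two cases:*

*(a) $f$ has compact support;*

*(b) $b=d(o,\cdot)$, the coefficients are bounded, and $f$ is rapidly decreasing.*

*Proof.* Let $\mathcal F$ consist of $f$ and all its iterated derivatives along the $Z_j$. Write $m_p(h)(t)=\int_{b=t}ph$. Differentiating the hypothesis in $g$ gives $m_1(h)=0$ for every $h\in\mathcal F$.

Killing fields preserve volume, so $\int Z_j(ph\,\varphi(b))=0$ for $\varphi\in C_c^\infty(T,\infty)$. Hence
$$
\partial_t\,m_{py_j}(h)=m_p(Z_jh)+m_{Z_jp}(h).
$$
Suppose that all moments of weighted degree less than $n$ vanish for all $h\in\mathcal F$. Write a monomial of degree $n$ as $py_j$. Then $m_p(Z_jh)=0$, and $Z_jp$ has degree at most $n$. The vector $m$ of degree-$n$ moments of $h$ thus solves a linear system $m'=A(t)m$.

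In case (a), $m$ vanishes for large $t$, so $m=0$. In case (b), $A$ is bounded and $m$ decays faster than every exponential, so Gronwall's inequality gives $m=0$.

By induction all moments vanish. Now apply the Stone–Weierstrass theorem on the compact set $\{b=t\}\cap\operatorname{supp}f$. ∎

**Lemma A.3.** *Suppose that $\mathbb Q(B_\xi\ge t)=S(\xi,t)$ for all $\xi$ and all $t\ge\delta$. If $\alpha_1\le\inf_\xi S(\xi,\delta)$, then*
$$
\min\{D(\cdot;\mathbb P),\alpha_1\}=\min\{D(\cdot;\mathbb Q),\alpha_1\}.
$$

*Proof.* If $B_\xi(z)\ge\delta$, the two masses of $H^+_{\xi,z}$ agree. Otherwise both are at least $\alpha_1$. ∎

## Appendix B. Proofs in Section 2

### B.1. Horospherical coordinates and proof of Lemma 2.1

Fix $\xi_0$ and put $b=B_{\xi_0}$. We construct Killing fields as in Lemma A.2 such that $(b,y)$ are global coordinates.

In $\mathbb R^d$, take $b=x_d$ and $Z_j=x_j\partial_d-x_d\partial_j$ for $j<d$. Then $y_j=x_j$ and $Z_jy_i=-\delta_{ij}b$.

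In rank one, let $E$ generate unit-speed translation from $o$ toward $\xi_0$. The isometry algebra splits into the eigenspaces $\mathfrak g_l$ of $\operatorname{ad}E$, with $|l|\le2$. By the Iwasawa decomposition, each point has a unique expression
$$
x=n\exp(sE)\,o,\qquad n=\exp(V_1+V_2),\quad V_l\in\mathfrak g_l,
$$
and $b(x)=-s$. Let $\vartheta$ be the Cartan involution, and normalize the Killing form so that $\langle E,E\rangle=1$.

Take $Z\in\mathfrak g_{-w}$ with $w\in\{1,2\}$, and write $\operatorname{Ad}(n^{-1})Z=\sum_lW_l$ with $W_l\in\mathfrak g_l$. Give $V_l$ weight $l$. Then $W_l$ is a polynomial in $V$ of weighted degree $l+w$.

Since $W_{-l}+\vartheta W_{-l}$ lies in the Lie algebra of $K$, the flow of $Z$ satisfies
$$
\dot s=\langle W_0,E\rangle,\qquad n^{-1}\dot n=U_1+U_2,\qquad U_l=W_l-e^{2ls}\vartheta W_{-l}.
$$
It follows that $\dot V_1=U_1$ and $\dot V_2=U_2+\frac12[V_1,U_1]$. So $ZV_l$ has degree at most $l+w$ in $V$, with coefficients depending on $s$.

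Also $\operatorname{Ad}(n)E=E-V_1-2V_2$, which gives
$$
Zb=-\langle Z,\operatorname{Ad}(n)E\rangle=\langle Z,V_1+2V_2\rangle.
$$
Let $Z_j$ run through bases of $\mathfrak g_{-1}$ and $\mathfrak g_{-2}$, with weights $1$ and $2$. The $y_j$ are then linear coordinates for $(V_1,V_2)$, as required.

In both geometries, the $Z_j$ induce a basis of $T_{\xi_0}\partial X$. Differentiating the identity
$$
B_{g\xi_0}(x)=b(g^{-1}x)-b(g^{-1}o)
$$
shows that $d_\xi B_\xi(x)$ has components $-y_j(x)$ at $\xi_0$. The map in Lemma 2.1 is therefore a diffeomorphism over each $\xi_0$, and hence globally. ∎

### B.2. Proof of Proposition 2.2

Let $f$ be the convolution of $\mu$ with a smooth radial probability density supported in a ball of radius $\varepsilon<1$. By isotropy, each projection of $f$ is the corresponding projection of $\mu$ convolved with a density supported in $[-\varepsilon,\varepsilon]$.

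**Part 1.** For $g$ near the identity, $B_{\xi_0}\circ g^{-1}$ differs from $B_{g\xi_0}$ by a small constant. Lemma A.2(a) and Section B.1 give $f=0$ on $\{B_{\xi_0}>T+2\varepsilon\}$. Let $\varepsilon\to0$.

**Part 2.** We may assume $T\ge0$. In $\mathbb R^d$, Helgason's theorem [4] states that a continuous function decaying faster than every power vanishes outside a ball if its integrals over all hyperplanes missing that ball vanish. This applies to $f$.

In rank one, $f$ is rapidly decreasing. Put $h=\Delta B_\xi$. The projection of a radial function $F$ has density $e^{ht/2}\mathcal AF(t)$, where the Abel transform $\mathcal AF$ is even. We use two facts about $\mathcal A$ from [5, Chapter IV, §7].

- It is injective on rapidly decreasing radial functions.
- It maps the smooth radial functions supported in the ball of radius $R$ onto the even smooth functions supported in $[-R,R]$.

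For $d(o,x)<1$, let $f^x$ be the radial average of $f$ about $x$. Its projection, normalized at $x$, is an average of projections of $f$, and so vanishes on $(T+2,\infty)$. By evenness and the two facts above, $f^x$ vanishes beyond radius $T+2$. Hence $f$ integrates to zero over every sphere about $x$ of larger radius.

Now take $b=r=d(o,\cdot)$, with polar coordinates $(r,u)$. Let $Z_j$ be the transvections at $o$ along an orthonormal basis, each with weight one. Then $y_j=u_j$.

The Jacobi operator $-R(\cdot,u)u$ has eigenvalues in $\{1,4\}$ on $u^\perp$. Its eigenprojections $\Pi_1(u)$ and $\Pi_4(u)$ are polynomials of degree at most two in $u$. The Jacobi equation gives
$$
Z_ju=\big(\coth r\;\Pi_1(u)+2\coth(2r)\,\Pi_4(u)\big)Z_j(o).
$$
Lemma A.2(b) shows that $f=0$ for $r>T+2$. Let $\varepsilon\to0$. ∎

## Appendix C. Proofs in Section 3

### C.1. Proof of Lemma 3.2

**Part 1.** Suppose that there are no corners. Given $\xi$, let $z$ maximize $B_\xi$ on $\mathcal D^\alpha$. It is a boundary point, so $B_\eta(z)=t_\eta(\alpha)$ for some $\eta$. Since $z$ is not a corner, the only such $\eta$ is $\xi$. By (2), the pair $(\xi,\alpha)$ is exposed.

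Conversely, suppose that all pairs are exposed. Then $\max_{\mathcal D^\alpha}B_\xi=t_\xi(\alpha)$ for every $\xi$. By (2), this maximum is attained only at the contact point, where no other Busemann function attains its maximum. So there are no corners.

**Part 2.** We have $D(z;\mathbb P)=\alpha$. Choose $\eta_n$ with $\mathbb Q_n(H^+_{\eta_n,z})\le D(z;\mathbb Q_n)+1/n$. These masses converge to $\alpha$.

Suppose that a subsequence of $(\eta_n)$ converges to $\eta\ne\xi$. Set
$$
v=\nabla B_\eta(z)-\nabla B_\xi(z),\qquad x=\exp_z(\varepsilon v).
$$
Then $dB_\eta(v)>0>dB_\xi(v)$. For small $\varepsilon$ we therefore have $B_\eta(x)>B_\eta(z)$.

We also have $B_\zeta(x)<t_\zeta(\alpha)$ for every $\zeta$. For $\zeta$ near $\xi$ this follows from the negative derivative. For the remaining $\zeta$ it follows from exposure and compactness. Thus $D(x;\mathbb P)>\alpha$.

Along the subsequence, however, we eventually have
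$$
D(x;\mathbb Q_n)\le\mathbb Q_n(H^+_{\eta_n,x})\le\mathbb Q_n(H^+_{\eta_n,z})\to\alpha.
$$
This contradiction proves that $\eta_n\to\xi$.

Let $\mathbb Q$ be a weak subsequential limit. Since $\mathbb Q_n(H^+_{\xi,z})\ge D(z;\mathbb Q_n)$, the portmanteau theorem gives $\mathbb Q(H^+_{\xi,z})\ge\alpha$.

Any open set $U$ with compact closure in $\{B_\xi>B_\xi(z)\}$ eventually lies in $H^+_{\eta_n,z}$, so $\mathbb Q(U)\le\alpha$. Exhausting by such sets gives the other inequality. ∎

### C.2. Proof of Lemma 3.3

All constants below depend only on $L$ and $X$.

**Step 1: a quadratic margin.** Let $w$ be the center of the ball, and let $z$ be the point where it meets the horosphere. By (2), $z=z_t(\xi)$. So $z$ and $w$ lie in a fixed compact set.

The segment $\gamma$ from $w$ to $z$ has velocity $\nabla B_\xi$. Since the ball lies in each horoball, $t(\eta)\ge B_\eta(w)+r$. Therefore
$$
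t(\eta)-B_\eta(z)\ge r-\big(B_\eta(z)-B_\eta(w)\big)=\frac12\int_0^r|\nabla B_\eta-\nabla B_\xi|^2(\gamma(s))\,ds\ge c_0r\,d(\eta,\xi)^2.
$$
The last inequality holds because $\eta\mapsto\nabla B_\eta(x)$ is a diffeomorphism onto the unit sphere at $x$, uniformly for $x$ in compact sets.

**Step 2: the perturbation.** Put $\delta=\|t'-t\|_{C^2}+d(\xi',\xi)$ and $z'=z_{t'}(\xi')$. Lemma 2.1 gives $d(z,z')\le C\delta$. Choose $g\in K$ within $C\delta$ of the identity such that $g\xi=\xi'$, and define
$$
\Psi(\eta)=\big[t'(g\eta)-B_{g\eta}(z')\big]-\big[t(\eta)-B_\eta(z)\big].
$$
The $C^3$ bound on $t$ gives $\|\Psi\|_{C^2}\le C\delta$. Both $\Psi$ and $d\Psi$ vanish at $\xi$, so $|\Psi(\eta)|\le C\delta\,d(\eta,\xi)^2$. Consequently
$$
t'(g\eta)-B_{g\eta}(z')\ge(c_0r-C\delta)\,d(\eta,\xi)^2.
$$
If $c$ is small enough, the right side is positive for all $\eta\ne\xi$. ∎

### C.3. Proof of Lemma 3.4

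The function $\varrho$ is concave and $1$-Lipschitz. Let $\gamma$ be a unit-speed geodesic from $x_0$ to a point where $\varrho>0$. Then $\varrho(\gamma(s))=\sigma s+o(s)$ as $s\downarrow0$, for some $\sigma>0$.

Take the ball of radius $r=\varrho(\gamma(s))$ about $\gamma(s)$, and let $\xi$ attain the minimum defining $r$. This ball lies in all the horoballs and meets the horosphere with direction $\xi$.

The function $\psi(v)=t(\xi)-B_\xi(\gamma(v))$ is concave. It dominates $\varrho\circ\gamma$, with equality at $s$. Hence
$$
\psi(0)\le2\psi(s)-\psi(2s)\le2\varrho(\gamma(s))-\varrho(\gamma(2s))=o(s)=o(r).\qquad∎
$$

## Appendix D. Proofs in Section 4

### D.1. Proof of Theorem 4.1

Equal depths imply compatibility, by Lemma 3.2 applied to a constant sequence. Suppose that $\mu=\mathbb P-\mathbb Q$ is nonzero. Let $x_0$ minimize the depth on $\operatorname{supp}\mu$, and put $\alpha=D(x_0;\mathbb P)>0$. Then $\operatorname{supp}\mu\subset\mathcal D^\alpha$.

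**Step 1: $\alpha<D_*$.** Let $z$ and $z'$ be deepest points. At their midpoint, some constraint $B_\xi\le t_\xi(D_*)$ is an equality, since otherwise the depth there would exceed $D_*$. By convexity it is an equality at both $z$ and $z'$. Thus $z=z'$ by (2).

A nonzero signed measure of total mass zero cannot be supported at one point. So $\alpha<D_*$.

**Step 2: an open family of exposed pairs.** Apply Lemma 3.4 to $t=t_\cdot(\alpha)$. It gives a direction $\xi$ and a radius $r<\varepsilon$ such that
$$
B_\xi(x_0)\ge t_\xi(\alpha)-\varepsilon r.
$$
The map $\beta\mapsto t_\cdot(\beta)$ is locally Lipschitz into $C^2(\partial X)$. By Lemma 3.3 there is $c_1>0$, independent of small $\varepsilon$, such that $(\eta,\beta)$ is exposed whenever
$$
d(\eta,\xi)<c_1r\qquad\text{and}\qquad|\beta-\alpha|<c_1r.
$$

**Step 3: crossing $x_0$.** For such $\eta$, (3) gives $\mu(B_\eta\ge s)=0$ when
$$
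t_\eta(\alpha+c_1r)<s<t_\eta(\alpha-c_1r).
$$
The same holds for $s>t_\eta(\alpha)$, because $\operatorname{supp}\mu\subset\mathcal D^\alpha$. Therefore $(B_\eta)_\#\mu$ vanishes on $(t_\eta(\alpha+c_1r),\infty)$.

For $\beta$ near $\alpha$ we have $\partial_\beta t_\eta(\beta)\le-c_2<0$, uniformly in $\eta$. If $\varepsilon<c_1c_2$, then
$$
t_\xi(\alpha+c_1r)\le t_\xi(\alpha)-c_1c_2r<B_\xi(x_0).
$$
Choose $T$ strictly between the first and last of these numbers. For all $\eta$ sufficiently near $\xi$, the projection of $\mu$ vanishes on $(T,\infty)$. Proposition 2.2(1) then shows that $\mu$ vanishes near $x_0$, a contradiction. ∎

### D.2. Proof of Theorem 4.2

By Lemma 3.2, every pair $(\xi,\alpha)$ with $\alpha<\alpha_0$ is exposed.

**Step 1: tightness.** Fix $\alpha<\alpha_0$, and take the directions $\xi_i$ of Lemma A.1, with contact points $z_i$. Lemma 3.2 gives $\eta_{i,n}\to\xi_i$ such that $\mathbb Q_n(H^+_{\eta_{i,n},z_i})\to\alpha$.

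For large $n$, these $N$ sets cover the complement of a fixed ball. That ball has $\mathbb Q_n$-mass at least $1-N\alpha-o(1)$. Since $\alpha$ is arbitrary, the sequence is tight.

**Step 2: the tails.** Let $\mathbb Q$ be a subsequential limit, and put $\mu=\mathbb P-\mathbb Q$. By Lemma 3.2, (3) and monotonicity,
$$
\mathbb Q(B_\xi\ge t)=S(\xi,t)\qquad\text{for all }\xi\text{ and all }t>t_\xi(\alpha_0).
$$
For large $t$, Lemma A.1 now gives
$$
\mathbb Q(d(o,\cdot)\ge2t)\le\sum_iS(\xi_i,t)\le N\,\mathbb P(d(o,\cdot)\ge t).
$$
So $\mu$ has light tails. By Proposition 2.2(2) it has compact support.

**Step 3: the interior.** Applying Proposition 2.2(1) in each direction gives $\operatorname{supp}\mu\subset\mathcal D^{\alpha_0}$. Theorem 4.1 gives $\mathbb Q=\mathbb P$. ∎

### D.3. Proof of Proposition 4.3

Assumption 3 is immediate in all three cases.

We first note that every positive rapidly decreasing density $f$ satisfies Assumption 1. Let $a_t$ be a one-parameter group of isometries with $B_{\xi_0}\circ a_t=B_{\xi_0}+t$. For $g\in K$,
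$$
S(g\xi_0,t)=\int_{B_{\xi_0}\ge0}f(ga_tx)\,dx.
$$
This is smooth by dominated convergence, and $\partial_tS=-\int_{B_\xi=t}f<0$.

**Case 1.** Horospheres with $0<S<1$ meet the interior of $\Omega$ and are transverse to $\partial\Omega$. This gives Assumption 1.

The function $h(\xi)=\max_\Omega B_\xi$ is smooth. By the Morse lemma with parameters, near the maximum there are coordinates $(v,w)$, locally smooth in $\xi$, in which
$$
\Omega=\{w\ge0\},\qquad h(\xi)-B_\xi=|v|^2+w.
$$
Rescaling $v$ by $\sigma$ and $w$ by $\sigma^2$ gives
$$
S(\xi,h(\xi)-\sigma^2)=\sigma^{d+1}F(\xi,\sigma),
$$
where $F$ is smooth and positive near $\sigma=0$. By the implicit function theorem, $t_\cdot(\alpha)\to h$ in $C^2$ as $\alpha\downarrow0$.

Every boundary point of $\Omega$ has an interior tangent ball of a fixed radius. Lemma 3.3, with $t=h$, shows that all directions are exposed for small $\alpha$. Now apply Lemma 3.2(1).

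**Case 2.** For small $\alpha$ the threshold $t_\xi(\alpha)$ does not depend on $\xi$, when $o$ is the center of symmetry. So $\mathcal D^\alpha$ is a ball.

**Case 3.** Fix $z$, and let $u$ be the unit vector at $z$ pointing to $\eta$. Define
$$
\ell_a(u)=B_\eta(a)-B_\eta(z)\ \text{ in }\mathbb R^d,\qquad\ell_a(u)=e^{2(B_\eta(a)-B_\eta(z))}\ \text{ in }\mathbb H^d.
$$
If $a=\exp_z(ru_a)$ with $|u_a|=1$, these equal $-r\langle u,u_a\rangle$ and $\cosh2r-\sinh2r\,\langle u,u_a\rangle$ respectively. Both are affine in $u$. By (1),
$$
F(u):=\mathbb P(H^+_{\eta,z})=\int\psi(\ell_a(u))\,d\pi(a),
$$
where $\psi$ is a normal or lognormal distribution function. In particular $\psi$ is convex on a lower tail.

The oscillation of $B_\eta$ on $\operatorname{supp}\pi$ is uniformly bounded. So there is $\alpha_2>0$, independent of $z$, with the following property. If $F(u)\le\alpha_2$, then for every $a\in\operatorname{supp}\pi$, the value $\ell_a(u)$ lies in that tail and $B_\eta(a)<B_\eta(z)$.

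Let $\alpha<\alpha_2$, take $z=z_{t_\cdot(\alpha)}(\xi)$, and let $u_0$ point to $\xi$. Then $F(u_0)=\alpha$, and $u_0$ is a critical point of $F$ on the sphere. Hence
$$
\int\psi'(\ell_a(u_0))\,\nabla\ell_a\,d\pi(a)=-\lambda u_0.
$$
Here $\lambda>0$, because $\langle u_0,u_a\rangle>0$ on $\operatorname{supp}\pi$.

Whenever $F(u)\le\alpha_2$, convexity gives $F(u)\ge\alpha+\lambda(1-\langle u,u_0\rangle)$. Thus $F(u)>\alpha$ for every $u\ne u_0$, and $(\xi,\alpha)$ is exposed. ∎

### D.4. Proof of Corollary 4.4

Let $U_n$ be the $L^1$-interior of the set of densities $\mathbb P'$ such that every measure with the same depth lies within Prokhorov distance $1/n$ of $\mathbb P'$.

The depth is $1$-Lipschitz in total variation [6, Theorem 7.1]. By Theorem 4.2, $U_n$ therefore contains every density satisfying Assumptions 1–3. Smooth positive densities on closed balls are dense, so $U_n$ is dense. Every member of $\bigcap_nU_n$ is determined, and Baire's theorem applies. ∎

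## Appendix E. Proofs in Section 5

### E.1. Proof of Theorem 5.1

The median of $\mathbb P$ is unique by [6, Theorem 6.5]. Take it as the origin $o$; this changes only the constant $c$.

Put $h=\Delta B_\xi$. Choose an integer $m\ge\max\{1,a/2\}$, and set $n=2m+d+1$.

**Step 1: Green kernels.** For $m\le j<n$, define
$$
\lambda_j=2j(2j+h),\qquad g_j=\int_0^\infty e^{-\lambda_j\tau}p_\tau\,d\tau.
$$
Integrating (1) in $\tau$ gives constants $b_j$ such that
$$
\int_{B_\xi\ge t}g_j(x,y)\,dy=b_je^{-2jt}e^{2jB_\xi(x)}\qquad\text{for }t>B_\xi(x).\tag{4}
$$

Write $r=d(x,y)$. Since $\Delta r\ge h$, the function $e^{-(2j+h)r}$ is a supersolution for $-\Delta+\lambda_j$. The maximum principle and interior elliptic estimates bound $g_j$ and each of its derivatives by $Ce^{-(2j+h)r}$ for $r\ge1$.

**Step 2: removing the singularity.** By partial fractions, the operator $\prod_{j=m}^{n-1}(-\Delta+\lambda_j)^{-1}$ has a kernel $U=\sum_jc_jg_j$. This is a fundamental solution of an elliptic operator of order $2(n-m)>n+d$. Elliptic regularity and Sobolev embedding show that $U$ is $C^n$, including on the diagonal.

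**Step 3: an undetected function.** Choose a totally geodesic disc of curvature $-4$ through $o$, with Poincaré coordinate $\zeta$. The distance formula in the ball model [12, §19] gives
$$
e^{2B_\xi(\zeta)}=\frac{1-\beta\zeta-\overline{\beta\zeta}+\beta'|\zeta|^2}{1-|\zeta|^2},
$$
where $\beta\in\mathbb C$ and $\beta'\in\mathbb R$ depend on $\xi$.

The terms of $e^{2jB_\xi}$ that do not involve $\bar\zeta$ sum to $(1-\beta\zeta)^j$. Hence $\partial_\zeta^ne^{2jB_\xi}$ vanishes at $0$ for every $j<n$. Define
$$
F(y)=\partial_\zeta^nU(\zeta,y)\big|_{\zeta=0}.
$$
This function has the following properties.

- It is continuous, and $|F(y)|\le Ce^{-(2m+h)d(o,y)}$.
- It is nonzero, because applying the operator $\prod_j(-\Delta+\lambda_j)$ gives a nonzero derivative of $\delta_o$.
- Its integral is zero, because $\int U(x,y)\,dy$ does not depend on $x$.
- By (4), $\int_{B_\xi\ge t}F=0$ for every $\xi$ and every $t>0$. By continuity this also holds at $t=0$.

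Differentiation under these integrals is justified by Steps 1 and 2, since spheres have area $O(e^{hr})$.

**Step 4: equality of depths.** Add a small multiple of a nonzero real or imaginary part of $F$ to the density of $\mathbb P$. This gives a probability measure $\mathbb Q\ne\mathbb P$.

Apply Lemma A.3 with $\delta=0$ and $\alpha_1=D_*$. The two depths agree wherever $D(z;\mathbb P)<D_*$, which is at every $z\ne o$. They also agree at $o$, because each set $\{B_\xi\ge0\}$ has the same mass under both measures. ∎

## Appendix F. Proofs in Section 6

### F.1. Proof of Theorem 6.1

Let $\mathfrak a$ be the tangent space to a maximal flat through $o$. Let $W$ be the Weyl group, and let $\rho$ be half the sum of the positive roots, counted with multiplicity. We use three standard facts from [5, Chapters II and IV].

- Each direction lies in a closed chamber at infinity, and these chambers are permuted transitively by $K$. For each chamber there is a map $H:X\to\mathfrak a$, the Iwasawa projection up to sign. The Busemann functions of that chamber are $\langle\theta,H\rangle$, where $\theta$ is a unit vector in the closed positive chamber. Their Laplacians are $2\langle\rho,\theta\rangle$.
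- By Harish-Chandra's isomorphism, each real $W$-invariant polynomial $p$ corresponds to an invariant differential operator $\mathcal L$ with $\mathcal Le^{\langle\Lambda,H\rangle}=p(\Lambda+\rho)e^{\langle\Lambda,H\rangle}$.
- By Kostant's convexity theorem, $H(\exp_oA)\in-\operatorname{conv}(WA)$ for $A\in\mathfrak a$.

**Step 1: no Euclidean factor.** Here $\dim\mathfrak a\ge2$. Let $\mathbb P$ have density $p_\tau(o,\cdot)$. By (1),
$$
S(\xi,t)=\Phi\left(\frac{2\tau\langle\rho,\theta\rangle-t}{\sqrt{2\tau}}\right).
$$
The quantity $\langle\rho,\theta\rangle$ is bounded below by a positive constant. So we may fix $\delta>0$ with $\alpha_1:=\min_\xi S(\xi,\delta)>1/2$.

Let $\omega_i$ be the unit vectors on the edges of the chamber, and put $e(\theta)=\min_i|\theta-\omega_i|$. Write $\theta=\sum_ic_i\omega_i$ with $c_i\ge0$. Then
$$
\Big(\sum_ic_i\Big)^2-1=\sum_{i\ne j}c_ic_j(1-\langle\omega_i,\omega_j\rangle).
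$$
If $c_l$ is the largest coefficient, then $e(\theta)\le2\sum_{i\ne l}c_i$. It follows that $\sum_ic_i\ge1+c\,e(\theta)$ for a constant $c>0$.

Let $z\in\mathcal D^{\alpha_1}$ and put $q=\Phi^{-1}(D(z;\mathbb P))$. This number lies in a fixed compact subset of $(0,\infty)$. For any chamber, the vector $v=(2\tau\rho-H(z))/\sqrt{2\tau}$ satisfies $\langle\omega_i,v\rangle\ge q$ for all $i$. Therefore
$$
\mathbb P(H^+_{\xi,z})=\Phi(\langle\theta,v\rangle)\ge D(z;\mathbb P)+c'e(\theta).\tag{5}
$$
In particular, the depth at $z$ is attained at an edge direction.

Choose a nonzero affine function $\ell_i$ vanishing on the line $\rho+\mathbb R\omega_i$. Let $\mathcal L$ correspond to $p=\prod_i\prod_{w\in W}\ell_i\circ w$. Choose $\chi\in C_c^\infty(B(o,\delta))$ such that $\mu=\mathcal L^*\chi\ne0$.

For every edge direction $\xi$ and every $\lambda\in\mathbb C$, we have $\int e^{\lambda B_\xi}\,d\mu=0$. So $(B_\xi)_\#\mu=0$, and in particular $\mu$ has total mass zero.

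The measures $H_\#\mu$ have uniformly bounded densities and supports. Comparing the two halfspaces in $\mathfrak a$ with normals $\theta$ and the nearest $\omega_i$ gives
$$
|\mu(B_\xi\ge t)|\le Ce(\theta)\qquad\text{for all }\xi,t.
$$

For small $\varepsilon$, the measure $\mathbb Q=\mathbb P+\varepsilon\mu$ has a positive density. By (5), it has the same depth as $\mathbb P$ on $\mathcal D^{\alpha_1}$. Lemma A.3 gives equality elsewhere.

**Step 2: a Euclidean factor.** Let $X=\mathbb R^k\times Y$, with $k\ge1$ and $Y$ nontrivial. The Busemann functions are
$$
B_\xi(x,y)=\frac{\langle u,x\rangle+sB_\eta(y)}{\sqrt{1+s^2}},\qquad|u|=1,\quad\eta\in\partial Y,\quad s\in[0,\infty].
$$

Choose a radial $a\in C_c^\infty(\mathbb R^k)$ with integral zero and with positive integrals over hyperplanes through $0$. For $k=1$ the last condition means $a(0)>0$. Choose a nonzero, nonnegative, radial $\chi\in C_c^\infty(Y)$.

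For small $\kappa>0$, let $\mathbb P$ have the positive density
$$
p_\tau(o,\cdot)+\kappa\,a\otimes\Delta\chi.
$$
Both marginals are heat kernels. The directions with $s=0$ and $s=\infty$ show that the depth is at most $1/2$. They also show that every $z=(z_0,z_1)\in\mathcal D^{1/2}$ satisfies
$$
z_0=0,\qquad B_\eta(z_1)\le\tau\Delta B_\eta\quad\text{for all }\eta.
$$

Write $G(s)=\mathbb P(H^+_{\xi,z})$ for fixed $u$, $\eta$ and $z$. Its derivative in $s$ is jointly continuous in all these variables. If $z_0=0$, differentiation and integration by parts give constants $c_1,c_2>0$ such that
$$
G'(0)=c_1\big(\tau\Delta B_\eta-B_\eta(z_1)\big)+\kappa c_2\Delta B_\eta.
$$
This is uniformly positive on $\mathcal D^{1/2}$. By compactness, there are $\alpha_1<1/2$ and $s_1,c>0$ such that
$$
G(s)\ge G(0)+cs\qquad\text{for }z\in\mathcal D^{\alpha_1},\ 0\le s\le s_1.\tag{6}
$$

The measure $\mathbb P$ is invariant under the geodesic symmetry at $o$. By convexity, the set $\{B_\xi\ge0\}$ and its reflection cover $X$. So $S(\xi,0)\ge1/2$.

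If $s>0$, the Hessian of $B_\xi$ at $o$ is positive on some vector orthogonal to its gradient. The two sets then overlap in an open set, so $S(\xi,0)>1/2$. We can therefore choose $\delta>0$ such that
$$
S(\xi,\delta)\ge\alpha_1\ \text{ for all }\xi,\qquad S(\xi,\delta)>1/2\ \text{ whenever }s\ge s_1.
$$

Let $\mu=a_1\otimes\Delta\chi_1$ be nonzero, with $a_1$ and $\chi_1$ smooth and compactly supported, and with $\operatorname{supp}\mu\subset B(o,\delta)$. Its marginal on $\mathbb R^k$ is zero. Hence $|\mu(H^+_{\xi,z})|\le Cs$ for $z\in\mathcal D^{\alpha_1}$ and $s\le s_1$.

Put $\mathbb Q=\mathbb P+\varepsilon\mu$ with $\varepsilon$ small, and fix $z\in\mathcal D^{\alpha_1}$.

- By (6), among directions with $s\le s_1$, both measures attain their minimum at $s=0$. These minima are equal and are at most $1/2$.
- If $s\ge s_1$ and $B_\xi(z)\ge\delta$, the two masses agree.
- If $s\ge s_1$ and $B_\xi(z)<\delta$, both masses exceed $1/2$.

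The depths therefore agree on $\mathcal D^{\alpha_1}$. Lemma A.3 again gives equality elsewhere.

**Step 3: the outer contours.** In both constructions, for small $\alpha$,
$$
t_\xi(\alpha)=\tau\Delta B_\xi+R,\qquad R=\sqrt{2\tau}\,\Phi^{-1}(1-\alpha)>0.
$$
Let $z$ be a boundary point of $\mathcal D^\alpha$. By $K$-invariance we may write $z=\exp_oA$ with $A\in\mathfrak a$. The constraints from directions in this flat say that $A$ lies within distance $R$ of a point $A'\in\operatorname{conv}(W\cdot2\tau\rho)$.

Kostant's theorem, together with $-\rho\in W\rho$, gives $B_\xi(\exp_oA')\le\tau\Delta B_\xi$ for every $\xi\in\partial X$. The ball of radius $R$ about $\exp_oA'$ thus lies in $\mathcal D^\alpha$ and contains $z$.

Any supporting horosphere at $z$ is tangent to this ball, and its outward normal at $z$ determines it. So $z$ is not a corner. ∎

### F.2. Proof of Corollary 6.2

On an isotropic space, a positive rapidly decreasing density has light tails and positive depth everywhere. By Section D.3 it also satisfies Assumption 1. Statement 1 therefore implies statements 2 and 3, by Theorems 4.2 and 4.1 respectively. If statement 1 fails, Theorem 6.1 contradicts both. ∎
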